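\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Vd}{V_{\mathrm{dist}}}
\newcommand{\Jd}{J_{\mathrm{dist}}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Div}{div}

\title{A critical exponent for Sobolev regularization of ODE-Net\\
with deep ReLU blocks and non-existence results}
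\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Isobe and Okumura proved that the learning problem for ODE-Net has a minimizer under $L^2$-regularization if the vector field is linear in its parameters, and under $H^1$-regularization for deep networks. We determine how far $H^1$ can be weakened when the vector field is a ReLU network on $\R^d$ with $l\ge3$ layers, width at least $2d+2$, and a bias in the first layer. Penalize the $H^s$-norm, $0\le s<1/2$, of the parameters extended by zero, and penalize the kinetic energy with a weight $\lambda\ge0$. Among the flows generated by $L^l$ parameters, a minimizer exists for all compactly supported data if and only if $s>1/2-1/l$, or $s=1/2-1/l$ and $\lambda>0$. Below this exponent, and in particular for weight decay, the penalties also fail to limit memorization: for $d\ge2$, any number of distinct points of the unit cube can be sent to arbitrary distinct targets in it with uniformly bounded $H^s$-norm and speed. For the squared loss, noisy data in the cube with atomless inputs, large width and small $H^s$-weight, the empirical optimal values then stay below the population value by a fixed amount. If moreover $\lambda>0$, the formulation by the continuity equation has a Lavrentiev gap.
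\end{abstract}

\noindent\textbf{Keywords:} ODE-Net, kinetic regularization, critical Sobolev exponent, memorization, Lavrentiev phenomenon.

\section{Introduction}
ODE-Net models a very deep residual network by the flow of an ODE whose vector field is a neural network with depth-dependent parameters $\theta_t$. Its learning is an optimal control problem. The regularization term of this problem is expected to do two things: to make the infimum attained, and to keep the model from fitting noise.

Isobe and Okumura~\cite{IO} obtained minimizers in two situations. For networks that are linear in $\theta$, an $L^2$-penalty is enough, with or without a kinetic term \cite[Theorem 1.5]{IO}. For general $l$-layer networks, an $H^1$-penalty is enough \cite[Theorem A.2]{IO}. They also studied an ideal problem from which the network is removed. In \cite[Section 6]{IO} they left open whether the first result extends to $l$-layer networks, and how the ideal problem is related to actual networks.

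We show that, for ReLU networks with $l\ge3$ layers, both matters are governed by the exponent
\[
s_l:=\frac12-\frac1l,
\]
which is the smallest $s$ with $H^s(0,T)\subset L^l(0,T)$.

\subsection{Target problems and main results}
The following setting is in force throughout the paper.

\begin{assumption}[Deep ReLU block]\label{ass}
Let $d\ge1$, $l\ge3$ and $w\ge2d+2$, and let $\sigma(r)=\max\{r,0\}$ act componentwise. The neural network is
\[
v(x,\theta)=W_l\,\sigma\bigl(W_{l-1}\cdots\sigma(W_1x+b)\cdots\bigr),\qquad \theta=(W_1,\dots,W_l,b),
\]
where $W_1\in\R^{w\times d}$, $b\in\R^w$, $W_2,\dots,W_{l-1}\in\R^{w\times w}$ and $W_l\in\R^{d\times w}$. Moreover $T>0$, $\lambda\ge0$, $\epsilon>0$ and $0\le s<1/2$. The loss $\ell\colon\R^d\times\R^d\to[0,\infty)$ is continuous, and the training data $\mu_0$ is a compactly supported probability measure on the input--label pairs $(x,y)\in\R^d\times\R^d$.
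\end{assumption}

This is an $l$-layer network in the sense of \cite[Assumption 6.1]{IO}: it is continuous, and
\begin{equation}\label{eq:growth}
|v(x,\theta)|\le C|\theta|^l(1+|x|),\qquad |v(x,\theta)-v(x',\theta)|\le C|\theta|^l|x-x'|,
\end{equation}
where $|\cdot|$ is the Euclidean norm. A curve $t\mapsto\theta_t$ is called a \emph{control}. We extend controls by zero to $\R$, which amounts to adding identity layers, and set
\begin{equation}\label{eq:norm}
\|\theta\|_s^2:=\|\theta\|_{L^2}^2+[\theta]_s^2,\qquad
[\theta]_s^2:=\iint_{\R^2}\frac{|\theta_t-\theta_{t'}|^2}{|t-t'|^{1+2s}}\dd t\dd t'\quad(s>0),\qquad[\theta]_0:=0 .
\end{equation}
Since $s<1/2$, this is one of the standard equivalent norms of $H^s=H^s(0,T)$. The case $s=0$ is the usual weight decay.

If $\theta\in L^l$, the bounds \eqref{eq:growth} are integrable in time, so that $\dot X_t=v(X_t,\theta_t)$, $X_0(x)=x$, defines a flow $X_t=X_t^\theta$. The prediction of the network at $x$ is $X_T(x)$.

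\begin{problem}[Learning problem for flows]\label{prob:flow}
Set
\begin{gather*}
G_\theta(x,y):=\ell(X^\theta_T(x),y)+\frac\lambda2\int_0^T|\dot X^\theta_t(x)|^2\dd t,\\
J(\theta;\mu_0):=\int G_\theta\dd\mu_0+\frac\epsilon2\|\theta\|_s^2 .
\end{gather*}
Minimize $J(\theta;\mu_0)$ over $\theta\in H^s\cap L^l$. The infimum is denoted by $V(\mu_0)$.
\end{problem}

The formulation in \cite{IO} does not ask for a flow. For $s=0$, the next problem is \cite[Problem 1.1]{IO}.

\begin{problem}[Distributional learning problem]\label{prob:dist}
Call $(\mu,\theta)$ \emph{admissible} if $\theta\in H^s$, the curve $\mu\in C([0,T];(\mathcal P_2(\R^{2d}),W_2))$ starts from $\mu_0$, the integral $\int_0^T\!\int|v(x,\theta_t)|\dd\mu_t\dd t$ is finite, and
\[
\partial_t\mu_t+\Div_x\bigl(v(x,\theta_t)\mu_t\bigr)=0
\]
holds in the sense of distributions. Minimize
\[
\Jd(\mu,\theta):=\int\ell\dd\mu_T+\frac\lambda2\int_0^T\!\!\int|v(x,\theta_t)|^2\dd\mu_t\dd t+\frac\epsilon2\|\theta\|_s^2
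\]
over admissible pairs. The infimum is denoted by $\Vd(\mu_0)$.
\end{problem}

The two problems coincide for $s\ge s_l$; see Lemma~\ref{lem:flow}. We write $\mu_0^N$ for the empirical measure of the first $N$ terms of an i.i.d.\ sequence with law $\mu_0$. We begin with the positive result.

\begin{theorem}[Existence and consistency]\label{thm:exist}
Let $s\ge s_l$.
\begin{enumerate}
\item[(i)] If $s>s_l$ or $\lambda>0$, then Problem~\ref{prob:flow} has a minimizer.
\item[(ii)] Almost surely, $V(\mu_0^N)\to V(\mu_0)$, and $\int\ell(X_T^\theta(x),y)\dd(\mu_0^N-\mu_0)\to0$ uniformly for $\theta$ in any ball of $H^s$.
\end{enumerate}
Both statements hold for every continuous $v$ satisfying \eqref{eq:growth}.
\end{theorem}

Our main results show that Theorem~\ref{thm:exist} cannot be improved. In all of them $\ell(z,y)=|z-y|^2/2$.

The first example is a noiseless classification task. For $\alpha\in(0,1]$ and $R>0$, let $\mu^{\alpha,R}$ be the following law. The coordinates of $x$ are independent, $x_1$ has density $\frac\alpha2|r|^{\alpha-1}$ on $(-1,1)$, the other coordinates are uniform on $(-1,1)$, and
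\[
y=R\sign(x_1)\,e_1 .
\]

\begin{theorem}[Non-existence of a minimizer]\label{thm:nonexist}
Let $\ell$ be the squared loss.
\begin{enumerate}
\item[(i)] Let $s<s_l$, $0<\alpha\le1$ and $\alpha<4(s_l-s)$. Then Problem~\ref{prob:flow} with $\mu_0=\mu^{\alpha,R}$ has no minimizer in either of the following cases:
\begin{enumerate}
\item[(a)] $\lambda,\epsilon,T$ are arbitrary and $R$ is sufficiently large;
\item[(b)] $R,T$ are arbitrary and $\lambda+\epsilon$ is sufficiently small.
\end{enumerate}
The thresholds do not depend on the width $w$.
\item[(ii)] Let $s\le s_l$ and $\lambda=0$. Whatever the data, no control other than $\theta=0$ is optimal in Problem~\ref{prob:flow} or in Problem~\ref{prob:dist}. For $\mu_0=\delta_{(e_1,Re_1)}$ with $R$ sufficiently large, neither problem has a minimizer.
\end{enumerate}
Consequently, Problem~\ref{prob:flow} has a minimizer for all data if and only if $s>s_l$, or $s=s_l$ and $\lambda>0$.
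\end{theorem}

Thus the kinetic term gains exactly the endpoint $s=s_l$. For weight decay and $l\ge5$, one may take $\alpha=1$ in (i), that is, uniformly distributed inputs.

The second example concerns the capacity of the model. Put $\Omega:=[0,1)^d$.

\begin{theorem}[Memorization at bounded cost]\label{thm:memo}
Let $d\ge2$ and $s<s_l$. There is a constant $C=C(d,l,s,T)$ with the following property. For every $N$, all distinct $x^1,\dots,x^N\in\Omega$ and all distinct $z^1,\dots,z^N\in\Omega$, some bounded piecewise $C^1$ control satisfies
\[
X_T^\theta(x^i)=z^i\quad(1\le i\le N),\qquad\|\theta\|_s\le C,\qquad\sup_{t,x}|v(x,\theta_t)|\le\frac{3\sqrt d}{T}.
\]
\end{theorem}

Width $2d+2$ suffices, and the bounds depend neither on $N$ nor on the distances between the points. The statement is false for $s\ge s_l$, because then $\Lip(X_T^\theta)\le\exp(C\|\theta\|_s^l)$. If the data lie in $\Omega\times[0,1]^d$ and the law of $x$ has no atoms, we may choose the $z^i$ arbitrarily close to the sampled labels. This gives $V(\mu_0^N)\le C(\lambda+\epsilon)$ for every $N$, almost surely, even when the labels are pure noise.

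For wide networks we can identify the limiting values. With expectations taken under $\mu_0$, set
\[
I(\mu_0):=\frac{\lambda}{2(\lambda+T)}\,\E|x-y|^2,\qquad
\Delta(\mu_0):=\frac{T}{2(\lambda+T)}\,\E\bigl|y-\E[y\,|\,x]\bigr|^2 .
\]
For the squared loss, $I(\mu_0)$ is the value of the ideal learning problem in Lagrangian form \cite[Problem 5.2]{IO}, where the path of a particle may depend on its label. The number $\Delta(\mu_0)$ is positive exactly when the labels are noisy.

\begin{theorem}[Limits of the optimal values]\label{thm:ideal}
Let $d\ge2$, let $\ell$ be the squared loss, and let $\mu_0$ be concentrated on $\Omega\times[0,1]^d$.
\begin{enumerate}
\item[(i)] Let $s<s_l$, let $n\ge2$ be an integer, and let $w\ge2dn^{2d}+1$. If $\mu_0$ consists of finitely many atoms with distinct inputs, then
\[
I(\mu_0)\le V(\mu_0)\le I(\mu_0)+\frac Cn+C_n\epsilon,
\]
where $C=C(d,\lambda,T)$ and $C_n=C_n(d,l,s,T)$ do not depend on $\mu_0$.
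\item[(ii)] For every $s\in[0,1/2)$ we have $V(\mu_0)\ge I(\mu_0)+\Delta(\mu_0)$, and $V(\mu_0)$ tends to this bound as $w\to\infty$ and $\epsilon\to0$.
\item[(iii)] Suppose that the law of $x$ has no atoms, and put
\[
V_\infty:=\begin{cases}I(\mu_0)&\text{if }s<s_l,\\ I(\mu_0)+\Delta(\mu_0)&\text{if }s\ge s_l.\end{cases}
\]
For every $\eta>0$ there are $w_0$ and $\epsilon_0>0$ such that, for each fixed $w\ge w_0$ and $\epsilon\le\epsilon_0$,
\[
\limsup_{N\to\infty}|V(\mu_0^N)-V_\infty|\le\eta\quad\text{almost surely.}
\]
\end{enumerate}
\end{theorem}

In (iii) the sample size tends to infinity while the architecture and the regularization stay fixed. Below the critical exponent, the empirical values remain smaller than $V(\mu_0)$ by at least $\Delta(\mu_0)-\eta$ in the limit. The same discrepancy separates our two problems.

\begin{corollary}[Lavrentiev gap]\label{cor:gap}
Let $\lambda>0$.
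\begin{enumerate}
\item[(i)] If $s>0$, then Problem~\ref{prob:dist} has a minimizer for all data.
\item[(ii)] In the setting of Theorem~\ref{thm:ideal}(iii), let $0\le s<s_l$ and $0<\eta<\Delta(\mu_0)$. If $w$ is large and $\epsilon$ is small, then
\[
\Vd(\mu_0)\le I(\mu_0)+\eta<I(\mu_0)+\Delta(\mu_0)\le V(\mu_0).
\]
\end{enumerate}
\end{corollary}

For $0<s<s_l$ and $\lambda>0$, the distributional formulation therefore restores existence. In the situation of (ii), however, its minimizers are not predictors: their trajectories cannot be determined by the input alone (Remark~\ref{rem:labels}).

\subsection{Contributions of the paper}
Theorem~\ref{thm:exist} lowers the regularity in \cite[Theorem A.2]{IO} from one derivative to $1/2-1/l$ derivatives, with the endpoint included when $\lambda>0$. Its proof is an adaptation of the direct method used in \cite{IO}.

The main contribution is the set of matching negative results. For $\lambda=0$, non-existence follows by compressing time. That argument breaks down for $\lambda>0$, since compression increases the kinetic energy, and one might hope that the two penalties together succeed where each fails alone. Theorems~\ref{thm:nonexist}(i), \ref{thm:memo} and~\ref{thm:ideal} show that they do not. We use two facts. First, an operation at a small spatial scale can be performed quickly at little kinetic cost, which makes it cheap for both penalties. Secondly, the profile $t^{-1/l}$ lies in $H^s$ for $s<s_l$, so an arbitrarily small scale can be reached at bounded cost. To our knowledge, neither the threshold nor these consequences have appeared before.

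Theorem~\ref{thm:nonexist} is proved for the particular norm \eqref{eq:norm}. The other results are unaffected, up to constants, by passing to an equivalent norm.

\subsection{Organization of the paper}
Section~\ref{sec:back} discusses earlier work. Section~\ref{sec:prelim} collects standard facts and constructs two families of controls. Theorem~\ref{thm:exist} is proved in Section~\ref{sec:exist}, and Theorem~\ref{thm:nonexist} in Section~\ref{sec:nonexist}. Section~\ref{sec:ideal} contains the proofs of Theorems~\ref{thm:memo} and~\ref{thm:ideal} and of Corollary~\ref{cor:gap}. Section~\ref{sec:concl} lists what remains open.

\section{Background and related works}\label{sec:back}
\subsection{Formulations of the learning and existence results}
ODE-Net was popularized by Chen et al.~\cite{Chen}, and E, Han and Li~\cite{EHL} formulated its learning as a mean-field optimal control problem. The kinetic penalty considered here was proposed by Finlay et al.~\cite{Finlay}.

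Existence theorems for networks that are nonlinear in $\theta$ draw compactness from several sources. Thorpe and van Gennip~\cite{TvG}, Esteve-Yag\"ue et al.~\cite{EGPZ} and Isobe and Okumura~\cite{IO} penalize a full derivative in depth. Remark~1 of \cite{EGPZ} points out the difficulty of using $L^2$ instead. Bonnet et al.~\cite{BCFH} take the regularization parameter large enough to obtain convexity. One may also let each layer be a probability measure on the parameters. Isobe~\cite{Isobe} does so for networks of subquadratic growth in $\theta$, and Daudin and Delarue~\cite{DD} do so with an entropic penalty.

Concerning the large-sample limit, Scagliotti~\cite{Sca} proved a $\Gamma$-convergence theorem for ensembles of control-affine systems. Marion~\cite{Marion} obtained generalization bounds for networks that are linear in bounded, Lipschitz-in-time parameters. None of these results covers a block with three or more layers under a small weight decay.

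\subsection{Interpolation and scaling arguments}
It is known that ODE-Net can interpolate finite data in dimension $d\ge2$; see Li, Lin and Shen~\cite{LLS}, Ruiz-Balet and Zuazua~\cite{RZ}, and the recent work of \'Alvarez-L\'opez, Liverani and Zuazua~\cite{ALZ}. From \cite{LLS,RZ} we borrow the ideas of steering points one at a time, and of compressing the cells of a grid before transporting them. What is new in Theorem~\ref{thm:memo} is the simultaneous bound on norm and speed, uniformly over all data.

Rescaling time by means of homogeneity in the parameters is a basic tool of \cite{EGPZ}. The resulting concentration of controls is the reason for the pointwise constraint in \cite{EG}. Boix-Adser\`a~\cite{Boix}, building on Jacot~\cite{Jacot}, uses the homogeneity of ReLU to run computations of a residual network at a rescaled amplitude. For the two-layer blocks studied there, changing the scale has a logarithmic cost, and the cost of the computation depends on the function. Finally, the straight-line flows in Lemma~\ref{lem:zoom} are displacement interpolations in the sense of McCann~\cite{McCann}. Their velocity fields were studied for neural ODEs by Marzouk, Ren and Zech~\cite{MRZ}.

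\section{Preliminaries}\label{sec:prelim}
The letter $C$ stands for constants that may change between occurrences. We set
\[
\kappa:=1-\frac2l-2s=2(s_l-s).
\]
The \emph{speed} of a control is $\sup_{t,x}|v(x,\theta_t)|$. Its \emph{end map} is its flow at the end of its time interval. Unused neurons are given zero weights, so none of our constructions becomes more expensive when $w$ increases.

\subsection{Sobolev spaces and the continuity equation}
For $0<s<1/2$, the space $H^s(0,T)$ embeds continuously in $L^{2/(1-2s)}$, and compactly in $L^q$ for $1\le q<2/(1-2s)$ \cite[Theorem 6.5 and Corollary 7.2]{DPV}. Note that $2/(1-2s_l)=l$. Piecewise $C^1$ controls, with finitely many pieces that are $C^1$ up to their endpoints, belong to $H^s\cap L^l$ for all $s<1/2$.

\begin{lemma}\label{lem:flow}
Let $v$ be continuous and satisfy \eqref{eq:growth}, and let $(\mu,\theta)$ be admissible.
\begin{enumerate}
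\item[(i)] If $k(t):=\|v(\cdot,\theta_t)\|_{L^2(\mu_t)}$ is integrable, then $W_2(\mu_t,\mu_{t'})\le\int_t^{t'}k$ for $t<t'$.
\item[(ii)] If $\theta\in L^l$, then $\mu_t=(X_t^\theta\times\Id)_\#\mu_0$ and $\Jd(\mu,\theta)=J(\theta;\mu_0)$. With $L=C\|\theta\|_{L^l}^l$,
\[
\Lip(X_t^\theta)\le e^L,\qquad1+|X_t^\theta(x)|\le e^L(1+|x|).
\]
\end{enumerate}
Conversely, every $\theta\in H^s\cap L^l$ defines an admissible pair by the formula in (ii).
\end{lemma}
\begin{proof}
Apply \cite[Theorem 8.3.1, Proposition 8.1.8 and Lemma 8.1.6]{AGS} to the field $(v,0)$ on $\R^{2d}$. The bounds follow from Gr\"onwall's inequality.
\end{proof}

\subsection{Scaling}
Let $\theta$ be a control on $(0,T')$. To \emph{rescale} it onto $(t_0,t_0+\rho T')$ means to replace it by $\theta'_t:=\rho^{-1/l}\theta_{(t-t_0)/\rho}$. Since $v(x,c\theta)=c^lv(x,\theta)$ for $c\ge0$, the end map is unchanged. The speed and each integral $\int|\dot X_t(x)|^2\dd t$ are multiplied by $1/\rho$, and a change of variables gives
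\begin{equation}\label{eq:scale}
\|\theta'\|_{L^2}^2=\rho^{1-2/l}\|\theta\|_{L^2}^2,\qquad[\theta']_s^2=\rho^\kappa[\theta]_s^2 .
\end{equation}
In particular $\|\theta'\|_s^2\le\rho^\kappa\|\theta\|_s^2$ for $\rho\le1$. Adding controls with disjoint time intervals composes their end maps, and the norm of the sum is at most the sum of the norms.

\begin{lemma}[Singular profiles]\label{lem:profile}
Let $s<s_l$ and $\varrho(t)=\min\{t,1-t\}$. If $f\in C^1((0,1))$ satisfies $|f|+\varrho|f'|\le A\varrho^{-1/l}$, then $\|f\|_s\le C(l,s)A$.
\end{lemma}
\begin{proof}
Since $l>2$, we have $\|f\|_{L^2}\le CA$, which settles the case $s=0$. We claim that
\[
\|f(\cdot+h)-f\|_{L^2(\R)}^2\le CA^2\min\{h,1\}^{1-2/l}\qquad(h>0).
\]
It suffices to consider $h\le1$. The points within distance $2h$ of $\{0,1\}$ contribute at most $CA^2\int_0^{3h}r^{-2/l}\dd r$. At any other $t\in(0,1)$ we have $|f(t+h)-f(t)|\le CAh\varrho(t)^{-1-1/l}$, so these points contribute at most $CA^2h^2\int_{2h}^\infty r^{-2-2/l}\dd r$. The remaining points contribute nothing, and the claim follows. We conclude from
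\[
[f]_s^2=2\int_0^\infty h^{-1-2s}\|f(\cdot+h)-f\|_{L^2}^2\dd h,
\]
using $\kappa>0$ near $h=0$ and $s>0$ near infinity.
\end{proof}

\subsection{Two families of controls}
An increasing homeomorphism $\zeta$ of $\R$ is a \emph{$k$-piece map} if there are $r_0<\dots<r_k$ such that $\zeta$ is affine on each $[r_{j-1},r_j]$ and is a translation on each of $(-\infty,r_0]$ and $[r_k,\infty)$. Its \emph{size} is the largest of the numbers $|r_j|$ and $|\zeta(r_j)|$. The inverse of $\zeta$ is a $k$-piece map of the same size. The point of the next lemma is that its bound does not involve the slopes.

\begin{lemma}[Contraction and expansion]\label{lem:zoom}
Let $Z(x)=(\zeta_1(x_1),\dots,\zeta_d(x_d))$, where the $\zeta_i$ are $k$-piece maps of size at most $M$, and let $w\ge2dk+1$. There is a control $\theta\in C^1([0,1])$ with flow $X_t=(1-t)\Id+tZ$, and hence with speed $\sup|Z-\Id|$. If $s<s_l$, it satisfies $\|\theta\|_s\le C(d,l,s,k,M)$.
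\end{lemma}
\begin{proof}
Consider one coordinate and drop its index. Let $m_j>0$ be the slope of $\zeta$ on $[r_{j-1},r_j]$, and put $r_j(t)=(1-t)r_j+t\zeta(r_j)$. The homeomorphisms $(1-t)\Id+t\zeta$ are the flow of
\[
u_t(r)=\zeta(r_0)-r_0+\sum_{j=1}^ka_j(t)\bigl[\sigma(r-r_{j-1}(t))-\sigma(r-r_j(t))\bigr],\qquad
a_j(t)=\frac{m_j-1}{1+t(m_j-1)} .
\]
Each $a_j$ has constant sign or vanishes identically, and $a_j'=-a_j^2$. Moreover $|a_j|\le1/t$ if $m_j>1$, and $|a_j|\le1/(1-t)$ if $m_j<1$. Hence $f_j:=|a_j|^{1/l}$ lies in $C^1([0,1])$ and satisfies $|f_j|+\varrho|f_j'|\le2\varrho^{-1/l}$.

To realize the $j$th term, use the two neurons $\sigma(f_jr-f_jr_{j-1}(t))$ and $\sigma(f_jr-f_jr_j(t))$ in the first layer. Their difference is nonnegative. One neuron of the second layer multiplies this difference by $f_j$, one neuron of each later hidden layer multiplies by $f_j$ again, and the output weight is $f_j\sign a_j$. The constant terms of all coordinates are produced by a single neuron with value $1$, which is copied through the hidden layers.

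This uses at most $2dk+1$ neurons per layer. Each entry of $\theta$ is a constant bounded by $\max\{1,2M\}$, or is of the form $\pm f_j$ or $-f_jr_j(t)$. Lemma~\ref{lem:profile} applies to all of them.
\end{proof}

\begin{lemma}[Transport of small cubes]\label{lem:bump}
Let $w\ge2dK+1$, and let $c_k(t)=(1-t)p_k+tq_k$, $1\le k\le K$, be paths in $\R^d$ such that $c_j(t)\ne c_k(t)$ for all $j\ne k$ and $t\in[0,1]$. For every sufficiently small $r>0$ there is a control on $[0,1]$, affine in $t$ and of speed $\max_k|q_k-p_k|$, with the following properties.
\begin{enumerate}
\item[(i)] Every $x$ with $|x-p_k|_\infty\le r$ moves with the constant velocity $q_k-p_k$.
\item[(ii)] We have $v(x,\theta_t)=0$ if $|x-c_k(t)|_\infty\ge2r$ for all $k$.
\end{enumerate}
If $d\ge2$ and the $p_k$ are distinct, the hypothesis on the paths holds for almost every $(q_1,\dots,q_K)$.
\end{lemma}
\begin{proof}
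The function
\[
B(x)=\sigma\Bigl(1-\frac1r\sum_{i=1}^d\bigl[\sigma(x_i-r)+\sigma(-x_i-r)\bigr]\Bigr)
\]
takes values in $[0,1]$, equals $1$ for $|x|_\infty\le r$, and vanishes for $|x|_\infty\ge2r$. Take the field $\sum_kB(x-c_k(t))(q_k-p_k)$. For small $r$, its terms have disjoint supports at every time. It needs $2dK+1$ neurons in the first layer and $K$ in the second, whose values the later hidden layers copy. Only the biases depend on $t$.

For the last assertion, a collision of $c_j$ and $c_k$ forces $q_j-q_k$ to lie on the line spanned by $p_j-p_k$. This line is a null set when $d\ge2$.
\end{proof}

\section{Sobolev Regularization and an Existence Theorem}\label{sec:exist}
In this section $v$ is any continuous map satisfying \eqref{eq:growth}.

\subsection{Compactness}
Any positive amount of Sobolev regularity prevents oscillation of the parameters. Concentration of the momentum in time is prevented either by the compact embedding in $L^l$ or by the kinetic term.

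\begin{lemma}\label{lem:compact}
Suppose that $s>s_l$, or that $s>0$ and $\lambda>0$. Let $\mu_0^{(n)}\to\mu_0$ narrowly, with supports in a common compact set. Let $(\mu^{(n)},\theta^{(n)})$ be admissible for $\mu_0^{(n)}$, with $\sup_n\Jd(\mu^{(n)},\theta^{(n)})<\infty$. Then some pair $(\mu,\theta)$, admissible for $\mu_0$, satisfies
\[
\Jd(\mu,\theta)\le\liminf_{n\to\infty}\Jd(\mu^{(n)},\theta^{(n)}).
\]
\end{lemma}
\begin{proof}
Pass to a subsequence realizing the lower limit. After a further extraction, $\theta^{(n)}\to\theta$ weakly in $H^s$ and almost everywhere, and also strongly in $L^l$ if $s>s_l$.

The functions $k_n(t)=\|v(\cdot,\theta_t^{(n)})\|_{L^2(\mu_t^{(n)})}$ are uniformly integrable. Indeed, if $\lambda>0$, they are bounded in $L^2$. If $s>s_l$, Lemma~\ref{lem:flow}(ii) confines all supports to one ball, so that $k_n\le C|\theta^{(n)}|^l$, and the right-hand side converges in $L^1$.

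By Lemma~\ref{lem:flow}(i), the curves $\mu^{(n)}$ have a common $W_2$-modulus of continuity and uniformly bounded second moments. A bound on the second moment defines a $W_1$-compact set. By the Ascoli--Arzel\`a theorem, we may thus assume that $\mu_t^{(n)}\to\mu_t$ in $W_1$ for every $t$. The limit starts from $\mu_0$, and it is $W_2$-continuous because $W_2$ is narrowly lower semicontinuous.

For almost every $t$, the fields $v(\cdot,\theta_t^{(n)})$ converge locally uniformly to $v(\cdot,\theta_t)$. Hence, for $\psi\in C_c^\infty((0,T)\times\R^{2d})$ and almost every $t$,
\[
\int\bigl(\partial_t\psi+\nabla_x\psi\cdot v(x,\theta_t^{(n)})\bigr)\dd\mu_t^{(n)}\longrightarrow
\int\bigl(\partial_t\psi+\nabla_x\psi\cdot v(x,\theta_t)\bigr)\dd\mu_t .
\]
The left-hand sides are bounded in absolute value by $C(1+k_n)$. By Vitali's theorem, $(\mu,\theta)$ solves the continuity equation.

Using compactly supported cutoffs in the same way, we get $\|v(\cdot,\theta_t)\|_{L^2(\mu_t)}\le\liminf_nk_n(t)$ for almost every $t$. Fatou's lemma now gives both the integrability required for admissibility and the lower semicontinuity of the kinetic term. The loss term is lower semicontinuous because $\ell$ is continuous and nonnegative, and the norm is weakly lower semicontinuous.
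\end{proof}

\subsection{Existence theorem}
\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Since $H^s\subset L^l$, Problems~\ref{prob:flow} and~\ref{prob:dist} coincide. Part (i) follows by applying Lemma~\ref{lem:compact} to a minimizing sequence.

We turn to (ii). Almost surely, $\mu_0^N\to\mu_0$ narrowly. By Lemma~\ref{lem:flow}(ii), the functions $\ell(X_T^\theta(x),y)$, with $\theta$ in a ball of $H^s$, are uniformly bounded and equicontinuous on the support of $\mu_0$. They form a relatively compact set in the uniform norm, so the integrals converge uniformly.

Comparison with $\theta=0$ shows that all the infima may be restricted to one such ball. For $\lambda=0$, this already gives $V(\mu_0^N)\to V(\mu_0)$. For $\lambda>0$, Lemma~\ref{lem:compact} gives $\liminf_NV(\mu_0^N)\ge V(\mu_0)$. If $\theta^*$ is a minimizer for $\mu_0$, then $G_{\theta^*}\in L^1(\mu_0)$, and the law of large numbers gives $V(\mu_0^N)\le J(\theta^*;\mu_0^N)\to V(\mu_0)$ almost surely.
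\end{proof}

\section{Kinetic Regularization and a Non-existence Theorem}\label{sec:nonexist}
From now on, $\ell$ is the squared loss.

\subsection{A necessary condition for existence}
A flow is continuous, so it cannot fit the labels of $\mu^{\alpha,R}$ immediately on both sides of the hyperplane $\{x_1=0\}$. We test a minimizer against controls that first push the inputs of a thin slab away from this hyperplane. Averaging over the thickness of the slab leads to the following inequality. It is essential that its constant does not depend on the Lipschitz constant of the minimizing flow.

\begin{lemma}\label{lem:necessary}
Let $s<s_l$, $0<\alpha\le1$, $\alpha<2\kappa$ and $p\in(0,1)$. There is a constant $C_p$, depending only on $p,\alpha,l,s,T$, with the following property. If Problem~\ref{prob:flow} has a minimizer for $\mu^{\alpha,R}$, then $V=V(\mu^{\alpha,R})$ satisfies
\begin{equation}\label{eq:necessary}
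p^\alpha\frac{R^2}2\le V+C_p\Bigl(\gamma V+\frac{\lambda+\epsilon}\gamma\Bigr)\qquad\text{for all }\gamma\in(0,1/2].
\end{equation}
\end{lemma}
\begin{proof}
In this proof, $C$ depends only on $p,\alpha,l,s,T$. Let $\theta$ be a minimizer, and write $x=(x_1,x')$. Let $\dd\nu=\alpha r^{\alpha-1}\dd r$ on $(0,1)$, and set
\[
g(r):=\frac12\sum_\pm\E_{x'}\,G_\theta\bigl((\pm r,x'),\pm Re_1\bigr)\ge0 .
\]
Then $V=\int g\dd\nu+\frac\epsilon2\|\theta\|_s^2$. Dropping the kinetic term and using the continuity of $X_T^\theta$, we obtain
\begin{equation}\label{eq:boundary}
\liminf_{r\downarrow0}g(r)\ge\frac14\sum_\pm\E_{x'}\bigl|X_T^\theta(0,x')\mp Re_1\bigr|^2\ge\frac{R^2}2 .
\end{equation}

\medskip\noindent\emph{Step 1: a push at scale $\delta$.}
Put
\[
\varphi(r):=\sigma\Bigl(\sigma(r)-\frac{\sigma(r-p)}{1-p}\Bigr).
\]
This function vanishes outside $(0,1)$, equals $r$ on $[0,p]$, and satisfies $0\le\varphi(r)\le r$ for $r\ge0$. Let $\Psi$ be the flow of $\dot r=\varphi(r)$ at time $\log(1/p)$. It is an increasing bi-Lipschitz map of $[0,1]$ onto itself, and it is the identity on $[1,\infty)$. Moreover,
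\begin{equation}\label{eq:Psi}
pr\le\Psi^{-1}(r)\le r\quad(0\le r\le1),\qquad\Psi^{-1}(r)=pr\quad(0\le r\le p).
\end{equation}
For $\delta\in(0,1)$, the field
\[
\log(1/p)\,\delta\,\bigl(\varphi(x_1/\delta)-\varphi(-x_1/\delta)\bigr)e_1
\]
is a network of width four whose parameters are bounded independently of $\delta$. Regard it as a constant control on $(0,1)$, and rescale it onto $(0,\tau)$, where $\tau\le T$. The resulting control $\xi$ satisfies
\begin{equation}\label{eq:xi}
\|\xi\|_s^2\le C\tau^\kappa,\qquad\|\xi\|_{L^1}\le C\tau^{1-1/l}.
\end{equation}
Its end map sends $(\pm r,x')$ to $(\pm\Psi_\delta(r),x')$, where $\Psi_\delta(r)=\delta\Psi(r/\delta)$. Only the inputs with $|x_1|<\delta$ move. They have mass $\delta^\alpha$ and speed at most $C\delta/\tau$, so the kinetic term of $\xi$ is at most $C\lambda\delta^{2+\alpha}/\tau$.

\medskip\noindent\emph{Step 2: the comparison.}
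Let $2\tau\le h\le T/2$, and let $\theta'$ be $\theta$ rescaled onto $(h,T)$. By \eqref{eq:scale}, $\|\theta'\|_s\le\|\theta\|_s$. We compare $\theta$ with $\xi+\theta'\in H^s\cap L^l$.

The two summands are orthogonal in $L^2$. If $s>0$, the mixed term in $[\xi+\theta']_s^2$ has absolute value at most
\[
4\int_0^\tau\!\!\int_h^T\frac{|\xi_t||\theta'_{t'}|}{(t'-t)^{1+2s}}\dd t'\dd t
\le C\|\xi\|_{L^1}\int_h^T\frac{|\theta'_t|}{t^{1+2s}}\dd t
\le C\tau^{1-1/l}h^{-1/2-s}\|\theta\|_s .
\]
Here we used $t'-t\ge t'/2$, then H\"older's inequality and $H^s\subset L^{2/(1-2s)}$. Since $\epsilon\|\theta\|_s\le\sqrt{2\epsilon V}$, minimality yields
\[
\int g\dd\nu\le\frac1{1-h/T}\int g\circ\Psi_\delta\dd\nu+CE,\qquad
E:=\lambda\frac{\delta^{2+\alpha}}\tau+\epsilon\tau^\kappa+\sqrt{\epsilon V}\,\tau^{1-1/l}h^{-1/2-s}.
\]
The integral on the right is finite, because $(\Psi_\delta)_\#\nu\le C\nu$. Multiplying by $1-h/T$, we find
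\begin{equation}\label{eq:compare}
\int(g-g\circ\Psi_\delta)\dd\nu\le\frac hTV+CE .
\end{equation}

Choose exponents $\alpha<a'<a<2$ such that
\[
a\kappa>\alpha,\qquad a\Bigl(1-\frac1l\Bigr)-a'\Bigl(\frac12+s\Bigr)>\alpha .
\]
Any $a$ close to $2$ and $a'$ close to $\alpha$ will do, since $2\kappa>\alpha$ and
\[
2\Bigl(1-\frac1l\Bigr)-\alpha\Bigl(\frac12+s\Bigr)-\alpha=(1-\alpha)+\Bigl(\kappa-\frac\alpha2\Bigr)+s(2-\alpha)>0 .
\]
Take $\tau=\gamma T\delta^a/2$ and $h=\gamma T\delta^{a'}$. Every term on the right of \eqref{eq:compare} then carries a power of $\delta$ larger than $\alpha$. The last term of $E$ carries the factor $\gamma^{\kappa/2}\le1$, and $\sqrt{\epsilon V}\le\gamma V+\epsilon/\gamma$. On the left of \eqref{eq:compare}, the integrand vanishes for $r\ge\delta$, and the substitution $r=\delta u$ produces a factor $\delta^\alpha$. Hence, for some $\beta=\beta(\alpha,l,s)>0$ and all $\delta\in(0,1)$,
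\begin{equation}\label{eq:onescale}
\int_0^1\bigl(g(\delta u)-g(\delta\Psi(u))\bigr)\dd\nu(u)\le C\delta^\beta D,\qquad D:=\gamma V+\frac{\lambda+\epsilon}\gamma .
\end{equation}

\medskip\noindent\emph{Step 3: averaging over the scales.}
Integrate \eqref{eq:onescale} over $\delta\in(\delta_0,1)$ against $\mathrm d\delta/\delta$. Fubini's theorem applies, since each of the two terms on the left has $\nu$-integral at most $C\delta_0^{-\alpha}V$. As in the evaluation of a Frullani integral,
\[
\int_{\delta_0}^1\bigl(g(\delta u)-g(\delta\Psi(u))\bigr)\frac{\mathrm d\delta}\delta
=\int_u^{\Psi(u)}\bigl(g(\delta_0r)-g(r)\bigr)\frac{\mathrm dr}r .
\]
Therefore
\[
\int_0^1\bigl(g(\delta_0r)-g(r)\bigr)\omega(r)\dd r\le CD,\qquad
\omega(r):=\frac{\nu\bigl((\Psi^{-1}(r),r)\bigr)}r=\frac{r^\alpha-\Psi^{-1}(r)^\alpha}r .
\]
By \eqref{eq:Psi}, we have $0\le\omega(r)\le(1-p^\alpha)r^{\alpha-1}$, and the upper bound is attained for $r\le p$. Let $\delta_0\downarrow0$. Fatou's lemma and \eqref{eq:boundary} give
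\[
\frac{1-p^\alpha}\alpha\,p^\alpha\,\frac{R^2}2\le\frac{1-p^\alpha}\alpha\int g\dd\nu+CD,
\]
which implies \eqref{eq:necessary}.
\end{proof}

\subsection{Proof of the non-existence}
\begin{proof}[Proof of Theorem~\ref{thm:nonexist}]
(i) Since $4(s_l-s)=2\kappa$, Lemma~\ref{lem:necessary} applies. We contradict \eqref{eq:necessary} by upper bounds on $V$ that do not depend on $w$.

In case (a), let $c>0$ and consider the flow $X_t(x)=((1+cRt/T)x_1,x')$. Its field is
\[
\frac{\sigma(x_1)-\sigma(-x_1)}{t+T/(cR)}\,e_1 .
\]
This is a network of width two without bias, whose nonzero weights are $\pm(t+T/(cR))^{-1/l}$. By Lemma~\ref{lem:profile} and \eqref{eq:scale}, the norm of this control is bounded independently of $R$. Hence, as $R\to\infty$,
\[
V\le(A+o(1))R^2,\qquad A:=\frac12-c\,\E|x_1|+\frac{c^2}2\Bigl(1+\frac\lambda T\Bigr)\E x_1^2 .
\]
Fix $c$ so small that $A<1/2$. Then choose $p$ with $p^\alpha/2>A$, and then $\gamma$ with $(1+C_p\gamma)A<p^\alpha/2$. For these choices, \eqref{eq:necessary} fails for all large $R$.

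In case (b), let $\rho\in(0,1)$ and compose two maps from Lemma~\ref{lem:zoom} with $k=1$. The first equals $x\mapsto\rho x$ on $[-1,1]^d$. The second acts on the first coordinate only and maps $[-\rho^2,\rho^2]$ affinely onto $[-R,R]$. Every input with $|x_1|\ge\rho$ ends within distance $O(\rho)$ of its label. The other inputs have mass $\rho^\alpha$ and bounded loss. So the expected loss is arbitrarily small for small $\rho$, while for fixed $\rho$ the control has finite norm and speed. It follows that $V\to0$ as $\lambda+\epsilon\to0$. Thus \eqref{eq:necessary}, with $p=\gamma=1/2$, fails when $\lambda+\epsilon$ is small.

(ii) Let $(\mu,\theta)$ be admissible with $\theta\ne0$. Rescale $\theta$ onto $(0,T/2)$, and replace $\mu_t$ by $\mu_{\min\{2t,T\}}$. The new pair is admissible and has the same loss, and its control lies in $L^l$ if $\theta$ does. Since $\kappa\ge0$ and $1-2/l>0$, its norm is strictly smaller by \eqref{eq:scale}. So only $\theta=0$ can be optimal.

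For $\mu_0=\delta_{(e_1,Re_1)}$, the zero control costs $(R-1)^2/2$. A fixed control that translates by $e_1$ costs $(R-2)^2/2+C\epsilon$, which is less for large $R$.

The final assertion of the theorem combines (i)(a), (ii) and Theorem~\ref{thm:exist}(i).
\end{proof}

\section{Memorization and the Ideal Learning Problem}\label{sec:ideal}
In this section $d\ge2$, except in Corollary~\ref{cor:gap}(i). For an integer $n\ge1$, put $h=1/n$ and divide $\Omega$ into $n^d$ \emph{cells} $c+[0,h)^d$. We call $c$ the \emph{corner} of the cell.

For $h'\in(0,h)$ and $\rho\in(0,1)$, let $\zeta$ be the $(2n-1)$-piece map with breakpoints $jh$ and $jh+h'$, $0\le j<n$, such that
\[
\zeta(r)=jh+\rho(r-jh)\qquad\text{on }[jh,jh+h'].
\]
Let $Z_{h',\rho}$ apply $\zeta$ to every coordinate. The size of $\zeta$ is at most one, and for every corner $c$,
\begin{equation}\label{eq:Z}
Z_{h',\rho}(x)=c+\rho(x-c)\quad\text{on }c+[0,h']^d,\qquad\sup|Z_{h',\rho}-\Id|\le\sqrt d\,h .
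\end{equation}

\subsection{Rearrangement inside the cells}
We contract all cells at once, rearrange the points while they are close to the corners, and expand again. Only the middle stage is complicated, and its cost can be made as small as we like.

\begin{lemma}\label{lem:sort}
Let $s<s_l$ and $w\ge2d(2n-1)+1$. Let $x^1,\dots,x^N\in\Omega$ be distinct, let $z^1,\dots,z^N\in\Omega$ be distinct, and suppose that $x^i$ and $z^i$ lie in the same cell for each $i$. Then there is a piecewise $C^1$ control on $(0,1)$ whose end map sends each $x^i$ to $z^i$, whose speed is at most $3\sqrt d\,h$, and whose norm is at most $C(d,l,s,n)$.
\end{lemma}
\begin{proof}
Choose $h'<h$ so that all the $x^i$ and $z^i$ lie in the cubes $c+[0,h']^d$.

Fix a corner $c$ and consider the indices $i$ belonging to its cell. There is a piecewise $C^1$ control $\xi^c$ on $(0,1)$ that sends each $x^i-c$ to $z^i-c$, and whose fields are bounded and vanish outside a bounded set. To obtain it, move these points one at a time to distinct auxiliary positions, different from all initial and final positions, and then one at a time to their final positions. Since $d\ge2$, each move can follow a polygonal line that avoids the current positions of the other points. Each segment is traversed using Lemma~\ref{lem:bump} with $K=1$ and with $r$ so small that the other points stay at rest.

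For $\rho\in(0,1)$, replace the bias $b$ of $\xi^c$ by $\rho b-W_1c$. By the homogeneity of $\sigma$, the new field is
\[
x\longmapsto\rho\,v\Bigl(\frac{x-c}\rho,\xi_t^c\Bigr).
\]
It sends $c+\rho(x^i-c)$ to $c+\rho(z^i-c)$, and it vanishes outside a ball of radius $O(\rho)$ around $c$. For small $\rho$, it therefore does not move the contracted points of any other cell.

Run these controls one after another on $n^d$ equal subintervals of $(0,1)$. For all small $\rho$, we obtain a control $\xi^{(\rho)}$ that sends every $Z_{h',\rho}(x^i)$ to $Z_{h',\rho}(z^i)$. Its norm is at most $A$ and its speed is at most $A\rho$, where $A$ depends on the points but not on $\rho$.

Now choose first $\tau\le1/3$ with $A\tau^{\kappa/2}\le1$, which is possible because $\kappa>0$. Then choose $\rho$ so small that also $A\rho/\tau\le h$. Rescaled onto $(1/3,1/3+\tau)$, the control $\xi^{(\rho)}$ has norm at most $1$ and speed at most $h$.

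Finally, add the controls of Lemma~\ref{lem:zoom} for $Z_{h',\rho}$ and for $Z_{h',\rho}^{-1}$, rescaled onto $(0,1/3)$ and $(2/3,1)$ respectively. Their speeds are at most $3\sqrt d\,h$ by \eqref{eq:Z}. Their norms are at most $C(d,l,s,n)$, whatever the values of $h'$ and $\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memo}]
Apply Lemma~\ref{lem:sort} with $n=1$, and rescale onto $(0,T)$.
\end{proof}

\subsection{Proof of the limit theorem}
Set $z^*(x,y):=(\lambda x+Ty)/(\lambda+T)$. Completing the square gives
\begin{equation}\label{eq:square}
\Lambda(x,y,z):=\frac12|z-y|^2+\frac\lambda{2T}|z-x|^2
=\frac{\lambda|x-y|^2}{2(\lambda+T)}+\frac{\lambda+T}{2T}|z-z^*(x,y)|^2 .
\end{equation}
Consequently, every Borel map $F\colon\R^d\to\R^d$ satisfies
\begin{equation}\label{eq:blind}
\E\,\Lambda(x,y,F(x))\ge I(\mu_0)+\Delta(\mu_0),
\end{equation}
with equality for $F^*(x):=\E[z^*(x,y)\,|\,x]$.

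\begin{proof}[Proof of Theorem~\ref{thm:ideal}]
The Cauchy--Schwarz inequality gives $G_\theta(x,y)\ge\Lambda(x,y,X_T^\theta(x))$. Together with \eqref{eq:blind}, this proves the lower bounds in (i) and (ii). In the rest of the proof, $C$ depends only on $d,\lambda,T$.

(i) For each ordered pair $(P,P')$ of cells, choose a point $p_{P,P'}$ in the interior of $P$, so that all these points are distinct. By the last assertion of Lemma~\ref{lem:bump}, we can choose points $q_{P,P'}$ in the interior of $P'$ such that the $K=n^{2d}$ straight paths do not collide. Let $\xi$ be the control of that lemma, with $r$ so small that the cubes of radius $r$ around $p_{P,P'}$ and $q_{P,P'}$ lie in $P$ and $P'$. This control does not depend on the data.

Let $(x^i,y^i)$ be the atoms of $\mu_0$. Let $P_i$ be the cell of $x^i$, and let $P_i'$ be a cell whose closure contains $z^*(x^i,y^i)\in[0,1]^d$. Choose distinct points $z^i$ with $|z^i-p_{P_i,P_i'}|_\infty\le r$. On $(0,hT)$, use the rescaled control of Lemma~\ref{lem:sort} that sends $x^i$ to $z^i$. The width suffices because $n^{2d}\ge2n-1$. On $(hT,T)$, use the rescaled control $\xi$. The sum $\theta$ satisfies $\|\theta\|_s^2\le2C_n$, with $C_n$ independent of the data.

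In the first stage the speed is at most $3\sqrt d/T$, so this stage contributes at most $Ch$ to $G_\theta$. In the second stage, the $i$th particle moves with constant velocity for a time $(1-h)T$. Its displacement differs from $z^*(x^i,y^i)-x^i$ by at most $2\sqrt d\,h$, and it ends in $P_i'$. Since $h\le1/2$,
\[
G_\theta(x^i,y^i)\le\Lambda\bigl(x^i,y^i,z^*(x^i,y^i)\bigr)+Ch .
\]
Integrating and using \eqref{eq:square}, we get the upper bound.

(ii) Let $n\ge2$. On each cell of positive mass, let $F_n$ be the mean of $F^*$ with respect to the law of $x$, and put $F_n=0$ on the other cells. Then $F_n$ takes values in $[0,1]^d$, and $\E|F_n(x)-F^*(x)|^2\to0$. Indeed, this convergence is clear for continuous functions on $\overline\Omega$, these are dense in $L^2$, and averaging is a contraction in $L^2$.

Apply Lemma~\ref{lem:bump} with the corners $c$ as starting points, and with endpoints within distance $h$ of $F_n(c)$ chosen so that the paths do not collide. Let $r$ be the radius obtained. Take $h'<h$, and take $\rho\in(0,1)$ with $\rho h\le r$. Use the control of Lemma~\ref{lem:zoom} for $Z_{h',\rho}$ on $(0,hT)$, and the transport control on $(hT,T)$. If $w$ is large in terms of $n$, this defines a piecewise $C^1$ control $\theta$, which has finite norm for every $s<1/2$.

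As in (i), we have $G_\theta(x,y)\le\Lambda(x,y,F_n(x))+Ch$ whenever $x$ lies in $U:=\bigcup_c(c+[0,h']^d)$. The speed of $\theta$ is at most $C$, so $G_\theta\le C$ on all of $\Omega\times[0,1]^d$. Hence
\[
\limsup_{w\to\infty,\ \epsilon\to0}V(\mu_0)\le\E\,\Lambda(x,y,F_n(x))+Ch+C\mu_0(\{x\notin U\}).
\]
Let $h'\uparrow h$ and then $n\to\infty$. The right-hand side tends to $I(\mu_0)+\Delta(\mu_0)$.

(iii) Let $s<s_l$. Almost surely, the sampled inputs are distinct and $I(\mu_0^N)\to I(\mu_0)$. It suffices to apply (i), choosing first $n$ with $C/n\le\eta/2$ and then $\epsilon_0$ with $C_n\epsilon_0\le\eta/2$. For $s\ge s_l$, combine (ii) with Theorem~\ref{thm:exist}(ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Part (i) follows by applying Lemma~\ref{lem:compact} to a minimizing sequence.

For (ii), suppose first that $s>0$. Take $w$ and $\epsilon$ as in Theorem~\ref{thm:ideal}(iii), and fix a realization of the sample for which its conclusion holds and $\mu_0^N\to\mu_0$. Choose controls $\theta^N\in H^s\cap L^l$ with $J(\theta^N;\mu_0^N)\le V(\mu_0^N)+1/N$. Lemma~\ref{lem:compact} gives
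\[
\Vd(\mu_0)\le\liminf_{N\to\infty}V(\mu_0^N)\le I(\mu_0)+\eta .
\]
The case $s=0$ follows by using any $s'\in(0,s_l)$, because $\|\theta\|_0\le\|\theta\|_{s'}$. The lower bound on $V(\mu_0)$ is Theorem~\ref{thm:ideal}(ii).
\end{proof}

\begin{remark}[Dependence on the labels]\label{rem:labels}
Suppose that an admissible pair has the form $\mu_t=(Y_t\times\Id)_\#\mu_0$, where $t\mapsto Y_t(x)$ is a Borel family of integral curves of $v(\cdot,\theta_t)$ with $Y_0(x)=x$. We assume neither $\theta\in L^l$ nor continuity in $x$. The Cauchy--Schwarz inequality and \eqref{eq:blind} still give $\Jd(\mu,\theta)\ge I(\mu_0)+\Delta(\mu_0)$. In Corollary~\ref{cor:gap}(ii), therefore, no pair whose cost is sufficiently close to $\Vd(\mu_0)$ has this form. This can happen although $v$ does not depend on $y$, because the ODE may have several solutions from one input when $\theta\notin L^l$, and the continuity equation lets the label choose among them.
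\end{remark}

\section{Conclusion}\label{sec:concl}
For the networks of Assumption~\ref{ass}, the exponent $1/2-1/l$ is the threshold for the existence of optimal flows for all data. In dimension at least two, it is also the threshold for the convergence of the empirical optimal values to the population value for all data. Kinetic regularization secures existence at the threshold but does not lower it. Below the threshold, and in the setting of Theorem~\ref{thm:ideal}(iii), the Lagrangian ideal problem of \cite{IO} describes the training values of wide networks, including the part obtained by fitting noise.

Several questions are not settled here. We have not treated $l=2$, where $s_l=0$. For $s=0$ and $\lambda>0$, we proved that Problem~\ref{prob:dist} has a Lavrentiev gap, but not whether its infimum is always attained. Our non-existence example has a bounded input density only when $s<1/4-1/l$, and we do not know whether this second exponent is a true threshold. Finally, all our statements concern global minimization in continuous depth. They do not say whether gradient descent finds the controls constructed above.

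\end{document}
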